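# Stability of Singleton Turnpikes via a Single Excursion Estimate

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Zaslavski's theorem that the turnpike property survives small time-dependent perturbations of the objective function and the constraint set [1, Theorem 2.2]. The setting is his: a compact metric state space, a closed constraint set, a bounded upper semicontinuous objective, and assumptions (A1)–(A3) below. The proof rests on one estimate: an excursion away from the turnpike loses payoff in proportion to its length, at a rate which the perturbation cannot offset. The same estimate gives the six companion results [1, Theorems 2.3–2.8], and it shows that the permitted size of the perturbation need not depend on the reachability times or on the suboptimality bound. No result of turnpike theory is assumed.

## 1 Preliminaries and Stability Results

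Let $(X,\rho)$ be a compact metric space, and let $\rho_1$ be the sum metric on $X\times X$. Write $\|\cdot\|$ for the supremum norm. Fix a closed set $\Omega\subset X\times X$, a bounded upper semicontinuous function $v:X\times X\to\mathbb R$, a point $\bar x\in X$ and a number $\bar c>0$. Put
$$B_r=\{x\in X:\rho(x,\bar x)\le r\}.$$
A finite or infinite sequence is an *$(\Omega)$-program* if all its consecutive pairs belong to $\Omega$. An infinite $(\Omega)$-program $\{x_t\}_{t=0}^\infty$ is *good* if the numbers $\sum_{t=0}^{n-1}v(x_t,x_{t+1})-nv(\bar x,\bar x)$, $n\ge1$, form a bounded sequence.

The standing assumptions are those of [1].

**(A1)** The point $(\bar x,\bar x)$ lies in the interior of $\Omega$, and $v$ is continuous there.

**(A2)** Every $(\Omega)$-program $\{x_t\}_{t=0}^n$ satisfies $\sum_{t=0}^{n-1}v(x_t,x_{t+1})\le nv(\bar x,\bar x)+\bar c$.

**(A3)** Every good program converges to $\bar x$.

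Fix $\bar\lambda>0$ with $B_{\bar\lambda}\times B_{\bar\lambda}\subset\Omega$. A *$\delta$-perturbation on $[0,T]$* consists of sets $\Omega_t\subset X\times X$ and functions $u_t:X\times X\to\mathbb R$, $0\le t<T$, such that
$$B_{\bar\lambda}\times B_{\bar\lambda}\subset\Omega_t\subset\{z:\rho_1(z,\Omega)\le\delta\},\qquad \|u_t-v\|\le\delta .$$
No other regularity is required of $\Omega_t$ or $u_t$. All times are integers.

Given a perturbation, a *program on $[a,b]\subset[0,T]$* is a sequence $x=\{x_t\}_{t=a}^b$ with $(x_t,x_{t+1})\in\Omega_t$ for $a\le t<b$. Its payoff is
$$U_{a,b}(x)=\sum_{t=a}^{b-1}u_t(x_t,x_{t+1}).$$
We call $x$ *$M$-optimal on $[a,b]$* if $U_{a,b}(y)\le U_{a,b}(x)+M$ for every program $y$ on $[a,b]$ with $y_a=x_a$ and $y_b=x_b$.

Let $l_1,l_2\le T$ be natural numbers. A program $x$ on $[0,T]$ is an *$(l_1,l_2,M)$-solution* if some program on $[0,l_1]$ leads from $x_0$ to $\bar x$ and one of the following holds.

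**(P1)** (Fixed endpoint.) Some program on $[T-l_2,T]$ leads from $\bar x$ to $x_T$, and $x$ is $M$-optimal on $[0,T]$.

**(P2)** (Free endpoint.) $U_{0,T}(y)\le U_{0,T}(x)+M$ for every program $y$ on $[0,T]$ with $y_0=x_0$.

In both cases $x$ is $M$-optimal on $[0,T]$. In case (P2) the number $l_2$ plays no role and may be taken to be $1$.

The turnpike conclusion, for integers $\tau_1\le\tau_2$, reads as follows:
$$
\begin{gathered}
\rho(x_t,\bar x)\le\epsilon\quad\text{for }\tau_1\le t\le\tau_2;\\
\tau_1=0\ \text{ if }\rho(x_0,\bar x)\le\delta;\qquad \tau_2=T\ \text{ if }\rho(x_T,\bar x)\le\delta .
\end{gathered}
\tag{TP}
$$

**Theorem 1** *For every $\epsilon>0$ there is $\delta>0$ such that, for all natural numbers $l_1,l_2$, some integer $L>l_1+l_2$ has the following property. If $T>2L$, then every $(l_1,l_2,\delta)$-solution of a $\delta$-perturbation on $[0,T]$ satisfies* (TP) *for some $\tau_1\in[0,L]$ and $\tau_2\in[T-L,T]$.*

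**Theorem 2** *For every $\epsilon>0$ there is $\delta>0$ such that, for all $M>0$ and all natural numbers $l_1,l_2$, some integer $L>l_1+l_2$ has the following property. If $T>L$, then every $(l_1,l_2,M)$-solution $x$ of a $\delta$-perturbation on $[0,T]$ satisfies*
$$\operatorname{Card}\{t\in[0,T]:\rho(x_t,\bar x)>\epsilon\}\le L .$$

Cases (P1) and (P2) of Theorem 1 give Theorems 2.2 and 2.3 of [1]. The two cases of Theorem 2 give Theorems 2.4 and 2.5 of [1]. The statements in [1] allow $\delta$ to depend also on $l_1$, $l_2$ and $M$.

Stability under perturbations of the objective function was studied earlier in [2]. The passage from infinite-horizon to finite-horizon turnpike properties is treated in [3, 4]. For a survey, including the approach through dissipativity, see [5].

## 2 Extensions

Assumptions (A1)–(A3) remain in force. In the next two theorems, $\delta$-optimality is required only on intervals whose length is bounded independently of $T$.

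**Theorem 3** *For every $\epsilon>0$ there is $\delta\in(0,\epsilon)$ with the following property. Let $M>0$, and let integers $L_0,L_1,T$ and $0=S_0<\dots<S_q\le T$ satisfy*
$$L_1\ge L_0\ge(1+M)/\delta,\qquad T>3L_1,\qquad S_q>T-L_1,$$
*and $L_0\le S_{i+1}-S_i\le L_1$ for $0\le i<q$. Let $x$ be a program on $[0,T]$ for a $\delta$-perturbation, with*
$$U_{S_i,S_{i+1}}(x)\ge\sum_{t=S_i}^{S_{i+1}-1}u_t(\bar x,\bar x)-M\qquad(0\le i<q).\tag{1}$$
*Suppose that $x$ is $\delta$-optimal on $[S_{q-2},T]$ and on each $[S_i,S_{i+2}]$, $0\le i\le q-2$. Then* (TP) *holds for some $\tau_1\in[0,L_1]$ and $\tau_2\in[T-2L_1,T]$.*

Here $q\ge3$ automatically, because $S_q>2L_1$. To obtain [1, Theorem 2.6], take the numbers called $\gamma$ and $\delta$ there to be our $\delta$ and $\delta/2$.

**Theorem 4** *For every $\epsilon>0$ there is $\delta>0$ such that, for all $M>0$ and all natural numbers $l_1,l_2$, some integer $L>l_1+l_2$ has the following property. Let $T>2L$, and let $x$ be an $(l_1,l_2,M)$-solution of a $\delta$-perturbation on $[0,T]$. If $x$ is $\delta$-optimal on every interval $[\tau,\tau+L]\subset[0,T]$, then* (TP) *holds for some $\tau_1\in[0,L]$ and $\tau_2\in[T-L,T]$.*

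Cases (P1) and (P2) give Theorems 2.7 and 2.8 of [1].

## 3 One Lemma

Subtracting the same constant from $v$ and from all $u_t$ changes none of the statements, so from now on $v(\bar x,\bar x)=0$. For $y=\{y_t\}_{t=0}^n$ and $r>0$ put
$$V(y)=\sum_{t=0}^{n-1}v(y_t,y_{t+1}),\qquad \omega(r)=\sup_{B_r\times B_r}|v| .$$
By (A1), $\omega(r)\to0$ as $r\to0$.

The argument in [1] starts from three lemmas. The first two concern only the unperturbed problem, so the perturbation error, which grows with the length of the interval, remains to be controlled afterwards. (The text of [1] available for this comparison ends within the proof of its Lemma 2.10.) The lemma below instead allows for that error from the outset, through the term $3\delta n$. It is the only place where a limit is taken, and it provides the $\delta$ of all four theorems.

Its ingredients have precedents. Extracting a good program that avoids $\bar x$, and joining programs whose losses are summable, are the ideas behind [1, Lemmas 2.9 and 2.10]. Restarting a sequence at the minimum of its tilted partial sums is the classical device behind F. Riesz's rising sun lemma and Pliss's lemma; see also [6].

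**Lemma 5** *Let $\epsilon>0$. There exist $0<\delta<r<\min\{\epsilon,\bar\lambda\}$ with the following property. Let $n\ge1$, and let $y=\{y_t\}_{t=0}^n\subset X$ satisfy*
$$\rho_1((y_t,y_{t+1}),\Omega)\le\delta\quad(0\le t<n),\qquad y_t\notin B_r\quad(0<t<n).$$
*Suppose that at least one of the following holds:*

(a) *$y_0,y_n\in B_r$ and $\max_t\rho(y_t,\bar x)\ge\epsilon$;*

(b) *$n\ge1/\delta$.*

*Then*
$$V(y)<-2\omega(r)-3\delta n.\tag{2}$$

*Proof* Suppose that infinitely many partial sums of $v$ along an infinite $(\Omega)$-program are at least $-C$. By (A2), all its partial sums then lie in $[-C-\bar c,\bar c]$. Such a program is therefore good.

*Choice of $r$.* Take $r_1>r_2>\cdots$ in $(0,\min\{\epsilon,\bar\lambda\})$ with $\omega(r_k)\le2^{-k}$. We claim that for some $r=r_k$,
$$V(y)<-2\omega(r)\quad\text{for every finite $(\Omega)$-program $y$ satisfying (a).}\tag{3}$$
If not, choose a counterexample for each $k$ and write these programs one after another. The step from the $k$th program to the next belongs to $B_{r_k}\times B_{r_k}\subset\Omega$. The $k$th program and this step together contribute at least $-3\cdot2^{-k}$. The resulting $(\Omega)$-program is thus good, but infinitely many of its terms are at distance at least $\epsilon$ from $\bar x$. This contradicts (A3). Fix $r$ satisfying (3).

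*Choice of $\delta$.* Suppose that, for every integer $k>1/r$, the assertion fails with $\delta=1/k$. Let $y^k=\{y^k_t\}_{t=0}^{n_k}$ be a counterexample, so that
$$V(y^k)\ge-2\omega(r)-3n_k/k.\tag{4}$$

If $n_k\not\to\infty$, pass to a subsequence on which $n_k$ is constant, $n_k<k$, and $y^k$ converges termwise to some $y$. These $y^k$ fail (b), so they satisfy (a), and hence so does $y$. Since $\Omega$ is closed, $y$ is an $(\Omega)$-program. Upper semicontinuity and (4) give $V(y)\ge-2\omega(r)$, contrary to (3).

Thus $n_k\to\infty$. Put $\theta_k=3/k+n_k^{-1/2}$, and let $m_k$ be a minimum point of
$$F_k(j)=\sum_{t=0}^{j-1}v(y^k_t,y^k_{t+1})+j\theta_k,\qquad 0\le j\le n_k .$$
We have $F_k(m_k)\le F_k(0)=0$, whereas $F_k(n_k)\ge\sqrt{n_k}-2\omega(r)$ by (4). The increments of $F_k$ are at most $\|v\|+4$, so $n_k-m_k\to\infty$. Along a diagonal subsequence, the limits $z_j=\lim_k y^k_{m_k+j}$ exist for all $j\ge0$. They form an $(\Omega)$-program with $\rho(z_j,\bar x)\ge r$ for $j\ge1$. Upper semicontinuity and the inequality $F_k(m_k+j)\ge F_k(m_k)$ give
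$$\sum_{t=0}^{j-1}v(z_t,z_{t+1})\ge\lim_k(-j\theta_k)=0\qquad(j\ge1).$$
So $z$ is good and does not converge to $\bar x$, contrary to (A3). ∎

## 4 Proofs of Theorems 1, 2 and 4

It remains to compare a program with one that goes to $\bar x$ and waits there, as is customary in turnpike theory [7].

Given $\epsilon$, take $r$ and $\delta$ from Lemma 5. Let $x$ be a program on $[0,T]$ for a $\delta$-perturbation. Call a time $t$ a *visit* if $x_t\in B_r$. The visits, together with $0$ and $T$, cut $[0,T]$ into intervals $[a,b]$ with $a<b$, which we call *gaps*. An *excursion* is a gap whose two ends are visits and which contains a time $t$ with $\rho(x_t,\bar x)>\epsilon$.

When visits exist, let $\tau_1$ be the first and $\tau_2$ the last. Since $r<\epsilon$, every $t\in[\tau_1,\tau_2]$ with $\rho(x_t,\bar x)>\epsilon$ is interior to an excursion. Since also $\delta<r$,
$$\text{(TP) holds if there are visits and no excursions.}\tag{5}$$

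Let $[a,b]$ be an excursion, or a gap of length at least $1/\delta$. Then (2) applies to the restriction of $x$ to $[a,b]$. Replacing $v$ by $u_t$ changes any payoff on $[a,b]$ by at most $\delta(b-a)$. Hence every program $y$ on $[a,b]$ satisfies
$$U_{a,b}(y)-U_{a,b}(x)>V(y)+2\omega(r)+\delta(b-a),\tag{6}$$
where $V(y)$ is the sum of $v$ along $y$. We use (6) twice.

**Removing excursions.** On an excursion $[a,b]$, keep $x_a$ and $x_b$ and replace all interior terms by $\bar x$. Since $B_r\times B_r\subset\Omega_t$, this gives a program $y$, and $V(y)\ge-2\omega(r)$. By (6), the payoff increases by more than $\delta(b-a)\ge\delta$. Therefore
$$\text{an interval on which $x$ is $\delta$-optimal contains no excursion.}\tag{7}$$
The replacement can be made on all excursions at once, and the gains add. Therefore
$$\text{if $x$ is $M$-optimal on $[0,T]$, its excursions have total length at most $M/\delta$.}\tag{8}$$

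**Removing a long gap.** Let $x$ be an $(l_1,l_2,M)$-solution, and put
$$l=l_1+l_2,\qquad N=l+\left\lceil\frac{1+M+l\|v\|}{\delta}\right\rceil,\qquad L=3N .$$
Suppose that a gap $[a,b]$ has length at least $N$. Construct a program $y$ on $[a,b]$, starting from $x_a$, as follows.

- If $a$ is a visit, move to $\bar x$ in one step. Otherwise $a=0$; follow the given program on $[0,l_1]$ to $\bar x$.
- If $b$ is a visit, wait at $\bar x$ and move to $x_b$ in the last step. Otherwise $b=T$. In case (P1), wait at $\bar x$ until $T-l_2$ and follow the given program to $x_T$. In case (P2), wait at $\bar x$ until $T$.

The construction is possible because $b-a\ge l$. At most $l$ steps of $y$ differ from $(\bar x,\bar x)$, so $V(y)\ge-l\|v\|$. Substituting $y$ for $x$ on $[a,b]$ gives an admissible competitor in (P1) or (P2), respectively. By (6), it improves the payoff by more than $\delta N-l\|v\|>M$, which is impossible.

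So every gap is shorter than $N$. In particular, when $T>L$, visits exist and
$$\tau_1<N,\qquad \tau_2>T-N.\tag{9}$$

*Proof of Theorem 1* Take $M=\delta$. By (7), applied to $[0,T]$, there are no excursions. Now use (5) and (9). ∎

*Proof of Theorem 2* A time $t$ with $\rho(x_t,\bar x)>\epsilon$ precedes $\tau_1$, follows $\tau_2$, or is interior to an excursion. By (8) and (9), there are at most $2N+M/\delta\le L$ such times. ∎

*Proof of Theorem 4* Every gap is shorter than $L$, so it lies in some $[\tau,\tau+L]\subset[0,T]$. By (7), there are no excursions. Now use (5) and (9). ∎

## 5 Proof of Theorem 3

Keep $r$, $\delta$ and the terminology of Sect. 4. Statements (5) and (7) were proved for arbitrary programs.

Each open interval $(S_i,S_{i+1})$ contains a visit. Otherwise case (b) of Lemma 5, with $n=S_{i+1}-S_i\ge(1+M)/\delta$, would give
$$U_{S_i,S_{i+1}}(x)-\sum_{t=S_i}^{S_{i+1}-1}u_t(\bar x,\bar x)<-3\delta n+2\delta n<-M,$$
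contrary to (1). It follows that
$$\tau_1<S_1\le L_1,\qquad \tau_2>S_{q-1}>T-2L_1 .$$

Let $[a,b]$ be a gap. If $a\ge S_{q-2}$, it lies in $[S_{q-2},T]$. Otherwise $S_i\le a<S_{i+1}$ for some $i<q-2$, and the visit in $(S_{i+1},S_{i+2})$ forces $[a,b]\subset[S_i,S_{i+2}]$. By (7), no gap is an excursion, and (5) completes the proof. ∎
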